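# Optimal Regret for Distributed Online Composite Optimization from Two Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online composite optimization by $m$ nodes of a time-varying directed network in which information needs $\tau$ rounds to reach every node. Each node sees only two values of its $d$-dimensional loss per round. For every norm and every strongly convex distance-generating function of range $\Lambda$, we obtain expected average regularized regret $O(m\sqrt{\Lambda(\tau+d/m)/T})$ with messages of $O(d)$ numbers. This improves the dependence on the network, the dimension, the regularizer and the optimization errors in the bounds of Yuan, Hong, Ho and Xu. For every norm that embeds in $L_1$, a second algorithm attains $O(m\sqrt{(\Lambda\tau+d/m)/T})$. For a single node on the simplex, this removes a factor $\sqrt{\log d}$ from the best previous bound known to us. Finally, we show that the second rate, with the best $\Lambda$, is a lower bound for every norm and all large $T$. The minimax regret is thus determined up to absolute constants for all $L_1$-embeddable norms, and for all norms when $d\le m\tau$.

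## I. Introduction

Distributed optimization asks a network of nodes to minimize a sum of private objectives by exchanging messages with neighbors. In estimation and learning, these objectives often arrive over time, contain a regularizer, and can be evaluated but not differentiated. This leads to the online problem

$$\min_{x\in\mathcal K}\ \sum_{t=1}^T\sum_{i=1}^m\big(\ell_{i,t}(x)+r(x)\big),\tag{1}$$

where $\ell_{i,t}$ is the convex loss of node $i$ in round $t$. The regularizer $r$ and the set $\mathcal K\subset\mathbb R^d$ are known to all nodes.

Yuan, Hong, Ho and Xu [1] treated (1) by approximate mirror descent followed by averaging. They proved $O(1/\sqrt T)$ average regret with gradient feedback and with two-point feedback, provided the optimization errors are $O(t^{-3/2})$. They left open the order-optimality of their bounds and the optimal dependence on $d$.

Much has been learned since. For Euclidean problems with gradient feedback on a fixed graph, Wan et al. [2] determined the dependence on the spectral gap up to a factor $\sqrt{\log m}$. The work [3] allows two-point feedback and compression, with a bound in which $d$ multiplies the network factor. Patel et al. [4] obtained a speedup in $m$ for high-dimensional Euclidean problems with a server. The closest result in form is that of Qiu, Zhang and Cesa-Bianchi [5]. They showed that communication and exploration costs add, up to logarithms, for multi-armed bandits on a fixed graph. In their upper bound for linear bandits, $d$ still multiplies the network term.

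For a single node, the optimal Euclidean rate is $\sqrt{d/T}$ [6], [7]. In the $\ell_1$ geometry, the best upper bound we know is $\sqrt{d\log d/T}$ [8], while the lower bound is $\sqrt{d/T}$ [9].

This paper makes three contributions.

- First, for an arbitrary norm, we show that the dimension and the network enter the regret only through $\tau+d/m$. We need no doubly stochastic weights, no smoothness of the distance-generating function, and no convexity of the Bregman divergence in its second argument. Optimization errors of order $t^{-1/2}$ are tolerated, and $r$ enters the bound only through these errors.
- Second, for norms that embed in $L_1$, we remove $\Lambda$ from the term $d/m$. This class contains the $\ell_p$ norms for $1\le p\le2$ and the group and fused lasso norms.
- Third, we prove a lower bound that holds for every norm and matches the second upper bound.

The table compares the bounds up to absolute constants. The rows for [1] use exact steps, the best step size and an $O(1)$-Lipschitz regularizer. There, $B$ is the connectivity period, $\zeta\le1$ is the smallest weight, and $p(d)\ge1$ is a norm-equivalence factor, equal to $\sqrt d$ for $\ell_1$. In that model $\tau\le mB$. The best range available for the norm is denoted by $\Lambda^\star$.

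| Result | Feedback | Norm | Average regret $\times\sqrt T/m$ |
|---|---|---|---|
| [1, Theorem 1] | gradient | any | $\sqrt{\Lambda m^2B/\zeta}$ |
| [1, Theorem 2] | two values | any | $\sqrt{\Lambda\,p(d)d\,(m^2B/\zeta+p(d)d)}$ |
| Corollary 1 | two values | any | $\sqrt{\Lambda(\tau+d/m)}$ |
| Corollary 2 | two values | embeds in $L_1$ | $\sqrt{\Lambda\tau+d/m}$ |
| Theorem 3 (lower bound) | two values | any | $\sqrt{\Lambda^\star\tau+d/m}$ |

Section II describes the model. Sections III and IV present the two algorithms, Section V proves the lower bound, and Section VI concludes.

*Notation and Terminology:* The norm $\|\cdot\|$ on $\mathbb R^d$ has dual norm $\|\cdot\|_*$ and unit ball $\mathbb B$. The Euclidean unit ball is $\mathbb B_2$. For differentiable $f$, let $V_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The letters $c,C$ denote positive absolute constants.

## II. Problem Setting

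### A. The Problem

In round $t$, node $i$ commits to $x_{i,t}\in\mathcal K$, receives feedback on $\ell_{i,t}$, and sends a message along its outgoing edges in a directed graph $\mathcal G_t$. The losses and graphs are fixed in advance and unknown to the nodes. As in [1], the average regularized regret of node $j$ is

$$\overline{\mathrm{Reg}}_j(T)=\frac1T\sum_{t=1}^T\sum_{i=1}^m\big(\ell_{i,t}(x_{j,t})+r(x_{j,t})-\ell_{i,t}(x^\star)-r(x^\star)\big),$$

where $x^\star$ solves (1).

### B. Feedback Models

Under *two-point feedback*, node $i$ chooses a pair of points in $\mathcal K$ and then learns the values of $\ell_{i,t}$ at both. Under *full-information feedback*, it learns $\ell_{i,t}$. Our upper bounds use only two-point feedback, so they hold in both models.

### C. Assumptions

**Assumption 1.** There is an integer $\tau\ge1$ such that a message starting at any node, and relayed by all its holders for any $\tau$ consecutive rounds, reaches every node.

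In [1], the union of the graphs over each period of $B$ rounds is strongly connected. Every complete period then informs a new node, so $\tau=mB$ is valid. On a fixed graph, $\tau$ can be the diameter.

**Assumption 2.** The set $\mathcal K$ is compact and convex, with $0\in\mathcal K\subseteq\mathbb B$. Each $\ell_{i,t}$ is convex and 1-Lipschitz on $\mathcal K$. The function $r$ is convex and continuous on $\mathcal K$. If the optimization steps are inexact, $r$ is also $G_r$-Lipschitz.

**Assumption 3.** The function $\omega:\mathcal K\to[0,\Lambda]$ is lower semicontinuous and 1-strongly convex with respect to $\|\cdot\|$.

The unit constants are a normalization. For radius $R$ and Lipschitz constant $G_\ell$, the regret bounds are multiplied by $G_\ell R$.

For the upper bounds we make two harmless reductions. We restrict to the span of $\mathcal K$, so that $\mathcal K$ contains a cube $x_\circ+[-2\underline R,2\underline R]^d$. We also assume that $N=T/(3\tau)$ is an integer. Otherwise the nodes play a minimizer of $r$ in the leftover rounds, which adds at most $6m\tau/T$ to the average regret.

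**Remark 1.** Our nodes know $m,\tau,T$ and their own indices, and they share a random seed. They relay messages rather than average them. Our bounds hold in expectation, like Theorem 2 of [1], whereas Theorem 1 of [1] is deterministic.

## III. Arbitrary Norms

### A. Algorithm RDA-2

A *probe* is a random pair $(u,u')$ of vectors such that $\mathbb E[\langle g,u\rangle u']=g$ for all $g$. We cut time into blocks of $\tau$ rounds and deal the blocks cyclically to three threads. The threads do not interact, and each owns $N$ blocks.

---

**Algorithm 1** RDA-2: relayed dual averaging with two-point feedback (one thread)

**Input:** a function $\Psi$, a probe law, a sample size $k\le m\tau$, a parameter $\xi\in(0,1)$, and tolerances $\rho_t$ that are constant on blocks.

For $n=1,\dots,N$:

1. In every round $t$ of the thread's $n$th block, node $i$ plays the same point $x_i^n$. This point minimizes over $\mathcal K$, up to additive error $\rho_t$, the function
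$$F_n(x)=\sum_{s<n}\langle\hat g_s,x\rangle+n\,r(x)+\Psi(x).$$
2. The seed selects $k$ distinct node–round pairs $(i_l,t_l)$ of the block uniformly at random. Independently, it selects $k$ independent probes $(u_l,u_l')$.
3. In round $t_l$, node $i_l$ draws $z_l$ uniformly from $x_\circ+[-\underline R,\underline R]^d$ and computes
$$y_l=(1-\xi)x_{i_l}^n+\xi z_l,\qquad \gamma_l=\frac{\xi^2\underline R}{\|u_l\|_1(1+\|u_l\|\|u_l'\|_*)},$$
$$D_l=\frac{\ell_{i_l,t_l}(y_l+\gamma_lu_l)-\ell_{i_l,t_l}(y_l)}{\gamma_l}.$$
4. For $\tau$ rounds after the block, each node relays the entries of $(D_1,\dots,D_k)$ that it knows. All nodes then form $\hat g_n=\frac1k\sum_lD_lu_l'$.

---

Both query points lie in $\mathcal K$, within distance $2\xi$ of the decision. The errors in step 1 may differ between nodes and may depend arbitrarily on the past. A message has $k$ entries.

**Remark 2.** Step 1 is regularized dual averaging [10]. Blocks and interleaved threads are established devices for handling delay [2], [5], [11]. Perturbing at two scales follows [6], and sending scalars with a shared seed appears in [12]. The probe below adapts John's exploration from linear bandits [13].

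In this section $\Psi=\omega/\eta$. Choose coordinates in which $\mathbb B_2$ is the ellipsoid of largest volume in $\mathbb B$, so that $\|g\|_2\le\|g\|_*$. John's theorem [14] gives vectors $v_s$ and weights $c_s>0$ with

$$\|v_s\|=\|v_s\|_*=1,\qquad\sum_sc_sv_sv_s^\top=I,\qquad\sum_sc_s=d.$$

Let $(u,u')=(v_s,dv_s)$ with probability $c_s/d$. This is a probe, and

$$\mathbb E\|\langle g,u\rangle u'\|_*^2=d\|g\|_2^2\le d\|g\|_*^2.\tag{2}$$

### B. Main Convergence Results

We collect the approximation errors in

$$\mathsf E=\frac{3+G_r}{T}\sum_{t=1}^T\sqrt{2\eta\rho_t}+8\xi .$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with the above choices satisfies, for every $\eta>0$ and every node $j$,*

$$\mathbb E\,\overline{\mathrm{Reg}}_j(T)\le m\left[\frac{3\tau\Lambda}{\eta T}+\frac\eta2\Big(1+\frac{4d}k\Big)+\mathsf E\right].$$

**Corollary 1.** *Take $k=\min\{d,m\tau\}$ and*

$$\eta=\sqrt{\frac{6\tau\Lambda}{(1+4d/k)T}},\qquad \rho_t\le\frac{\sqrt{\Lambda\tau/t}}{(3+G_r)^2},\qquad\xi\le\frac18\sqrt{\frac{\Lambda\tau}T}.$$

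*Then*

$$\mathbb E\,\overline{\mathrm{Reg}}_j(T)\le9m\sqrt{\frac{\Lambda(\tau+d/m)}T}.$$

*Proof.* Since $\tau d/k=\max\{\tau,d/m\}$, the first two terms in the bracket sum to at most $\sqrt{30\Lambda(\tau+d/m)/T}$. The bounds $\eta\le1.1\sqrt{\Lambda\tau/T}$ and $\sum_tt^{-1/4}\le\frac43T^{3/4}$ give $\mathsf E\le3\sqrt{\Lambda\tau/T}$. ∎

**Remark 3.** The bounds in [1] contain the term $T^{-1}\sum_t\sqrt{\rho_t/\eta}$, which is the reason for their condition $\rho_t=O(t^{-3/2})$. That term is absent here. For $d\le m^2B$, Corollary 1 improves their full-information bound by a factor of order at least $\sqrt{m/\zeta}$, without using gradients. If gradients are available, one can take $k=1$ and relay the gradient at $y_1$. The noise $\varepsilon_n$ below then vanishes, and the same improvement holds for all $d$.

### C. Proof of Theorem 1

Fix a thread and a step $n$, and let $x_n$ be the exact minimizer of $F_n$. The gradient $g_l=\nabla\ell_{i_l,t_l}(y_l)$ exists almost surely and satisfies $\|g_l\|_*\le1$. Define

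$$\bar g_n=\frac1k\sum_lg_l,\qquad\varepsilon_n=\frac1k\sum_l\big(\langle g_l,u_l\rangle u_l'-g_l\big),$$

$$S_n(h)=\max_{x\in\mathcal K}\{\langle h,x_n-x\rangle-F_n(x)+F_n(x_n)\}.$$

Let $\mathcal H_n$ be generated by the past, the selected pairs and the $z_l$. Given $\mathcal H_n$, the function $S_n$ and the vectors $g_l$ are fixed, and the summands of $\varepsilon_n$ are independent and centered.

**Lemma 1.** *Let $\Psi-\omega/\eta$ be nonnegative, convex and continuous. The probe law may depend on the past, provided all nodes know it. If $\mathbb E S_n(\bar g_n+\varepsilon_n)\le\bar S$ at every step of every thread, then*

$$\mathbb E\,\overline{\mathrm{Reg}}_j(T)\le m\Big[\frac{\sup_{\mathcal K}\Psi}{N}+\bar S+\mathsf E\Big].$$

*Proof.* See Appendix A. ∎

The function $F_n$ is $1/\eta$-strongly convex. By the duality between strong convexity and smoothness, $S_n$ is differentiable and

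$$S_n(h+h')\le S_n(h)+\langle\nabla S_n(h),h'\rangle+\tfrac\eta2\|h'\|_*^2 .$$

Moreover, $S_n(0)=0$ and $\nabla S_n(0)=0$, so $S_n(\bar g_n)\le\eta/2$.

Condition on $\mathcal H_n$ and add the $k$ summands of $\varepsilon_n$ one at a time. Each linear term has mean zero. By (2), each summand has second moment at most $(\sqrt d+1)^2/k^2\le4d/k^2$. Lemma 1 therefore applies with $\bar S=\frac\eta2(1+4d/k)$. ∎

## IV. Norms That Embed in $L_1$

We now remove $\Lambda$ from the dimension term under the following condition.

**Assumption 4.** There is a measure $\nu$ such that $\|x\|=\int|\langle v,x\rangle|\,d\nu(v)$.

This holds for $\ell_1$. It holds for $\ell_p$ with $1<p\le2$, by taking $v$ with independent symmetric $p$-stable entries. Such representations are preserved by sums and by composition with linear maps. Hence every norm $\sum_s\|A_sx\|_{p_s}$ with $p_s\in[1,2]$ qualifies.

By Lewis's theorem [15], after a linear change of coordinates we may take $\nu$ to be supported on the Euclidean unit sphere, with $\int vv^\top d\nu=I$. Then $\nu$ has total mass $d$. Also $\|x\|_2^2=\int\langle v,x\rangle^2d\nu\le\|x\|_2\|x\|$, so

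$$|\langle v,x\rangle|\le\|x\|\quad\text{whenever }\|v\|_2=1.\tag{3}$$

### A. Algorithm AdaRDA-2

We add a second potential to absorb the probe noise:

$$\phi(s)=2\big(\sqrt{1+|s|}-1\big)^2,\qquad\psi(x)=\int\phi\big(d\langle v,x\rangle\big)\,d\nu(v).$$

Here $\phi''(s)=(1+|s|)^{-3/2}$ and $0\le\phi(s)\le2|s|$. Thus $0\le\psi\le2d$ on $\mathcal K$.

We also adapt the probe to the current decision. Define

$$w_x(v)=1+d|\langle v,x\rangle|,\qquad(\mathcal Pf)(v)=\int\langle v,v'\rangle^2f(v')\,d\nu(v').$$

---

**Algorithm 2** AdaRDA-2: RDA-2 with adaptive probes

Run Algorithm 1 with $\Psi=\omega/\eta+\lambda\psi$ and a common first decision. At step $n$, choose the probe law as follows.

1. If $n>1$, the nodes relay the decision $x_1^n$ of node 1 during the $\tau$ rounds before the block.
2. Every node forms
$$a=\sum_{s\ge0}2^{-s}\mathcal P^sw_{x_1^n},\qquad M=\int\frac{vv^\top}{a(v)}\,d\nu(v).$$
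3. The probe is $(u,Mu)$, where $u\sim\mathcal N(0,M^{-1})$.

---

Two blocks separate consecutive blocks of a thread. The first carries the scalars and the second carries $x_1^n$, so a message has at most $k+d$ entries. For the $\ell_1$ norm, $\nu$ is the counting measure on the coordinate vectors, and $M$ is diagonal with entries $1/(2+2d|[x_1^n]_s|)$.

**Remark 4.** The function $\phi$ is a shifted, symmetric version of the square-root potential of Audibert and Bubeck [16]. Zimmert and Seldin [17] used two potentials to separate delay from exploration in multi-armed bandits. Decision-dependent probes go back to [18]. The additional ingredient here is the weight $a$, which controls the noise in every direction $v$ without a preferred basis.

### B. Main Convergence Results

**Theorem 2.** *Let Assumptions 1–4 hold. Take $\lambda=24\sqrt{N/(dk)}$, and suppose $2\eta\rho_t\le d^{-2}$ for all $t$. Then Algorithm 2 satisfies, for every node $j$,*

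$$\mathbb E\,\overline{\mathrm{Reg}}_j(T)\le m\left[\frac{\Lambda}{\eta N}+\frac\eta2+51\sqrt{\frac d{kN}}+20d\sqrt{\frac dk}\,e^{-\sqrt N/8}+\mathsf E\right].$$

**Corollary 2.** *In Theorem 2, take $\eta=\sqrt{2\Lambda/N}$, and let $k,\rho_t,\xi$ also satisfy the conditions of Corollary 1. If $T\ge768\,\tau\ln^2d$, then*

$$\mathbb E\,\overline{\mathrm{Reg}}_j(T)\le Cm\sqrt{\frac{\Lambda\tau+d/m}T}.$$

*Proof.* We have $\sqrt N\ge16\ln d$, so $de^{-\sqrt N/8}\le e^{-\sqrt N/16}\le6/\sqrt N$. Also $d/(kN)=3\max\{\tau,d/m\}/T$. Finally, $\mathsf E\le C\sqrt{\Lambda\tau/T}$ as in Corollary 1. ∎

**Remark 5.** Under Assumption 4 one can always take $\Lambda\le4\ln(3d)$. Let $p=1+1/\ln(3d)$, and let $\|x\|_{(p)}$ be the $L_p(\nu)$ norm of $\langle\cdot,x\rangle$. By (3) and Hölder's inequality, $\|x\|_{(p)}\le\|x\|\le e\|x\|_{(p)}$. Half the squared $L_p$ norm is $(p-1)$-strongly convex, so $\omega=e^2\|x\|_{(p)}^2/(2(p-1))$ works.

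For $m=\tau=1$, the rate is therefore $O(\sqrt{d/T})$ for every such norm. On the simplex this improves the bound $O(\sqrt{d\log d/T})$ of [8].

### C. Proof of Theorem 2

The proof uses two lemmas.

**Lemma 2.** *If $\|g\|_*\le1$ and $\|v\|_2=1$, then $g^\top M^{-1}g\le4d$ and $v^\top M^{-1}v\le2a(v)$.*

*Proof.* The operator $\mathcal P$ is positive, fixes constants and preserves $\nu$-integrals. Hence $a$ is bounded, $M$ is positive definite, and

$$\int a\,d\nu\le4d,\qquad\mathcal Pa=2(a-w_{x_1^n})\le2a.$$

The Cauchy–Schwarz inequality gives

$$\langle g,x\rangle^2\le\|x\|^2\le\Big(\int a\,d\nu\Big)x^\top Mx,$$

$$\langle v,x\rangle^2=\Big(\int\langle v,v'\rangle\langle v',x\rangle\,d\nu(v')\Big)^2\le(\mathcal Pa)(v)\,x^\top Mx.$$

Maximize both over $x^\top Mx\le1$. ∎

**Lemma 3.** *Let $w=1+|s|$ and $0\le\alpha\le\lambda/(6\sqrt w)$. Then, for every real $h$,*

$$\alpha|h|-\lambda V_\phi(s+h,s)\le\frac{3\alpha^2w^{3/2}}{2\lambda}.$$

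*Proof.* On $[s-w,s+w]$ we have $\phi''\ge w^{-3/2}/3$. For $|h|\le w$ this gives $V_\phi(s+h,s)\ge h^2/(6w^{3/2})$, and we maximize a quadratic. For $|h|>w$, convexity in $h$ gives $V_\phi(s+h,s)\ge|h|/(6\sqrt w)$, so the left side is nonpositive. ∎

We now bound $\mathbb ES_n(\bar g_n+\varepsilon_n)$, conditioning on $\mathcal H_n$ throughout.

*Separating the noise.* The function $F_n-\lambda V_\psi(\cdot,x_n)$ is $1/\eta$-strongly convex and has the same directional derivatives at $x_n$ as $F_n$. It is therefore minimized at $x_n$, and

$$F_n(x)-F_n(x_n)\ge\tfrac1{2\eta}\|x-x_n\|^2+\lambda V_\psi(x,x_n).$$

Since $\|\bar g_n\|_*\le1$,

$$S_n(\bar g_n+\varepsilon_n)\le\frac\eta2+\max_{x\in\mathcal K}\{\langle\varepsilon_n,x_n-x\rangle-\lambda V_\psi(x,x_n)\}.\tag{4}$$

*Representing the noise.* From $Mu=\int\langle v,u\rangle\,v\,a(v)^{-1}d\nu$ we obtain

$$\varepsilon_n=\int\varepsilon(v)\,v\,d\nu(v),\qquad\varepsilon(v)=\sqrt{\frac{8d}{k\,a(v)}}\;Z(v),$$

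where

$$Z(v)=\frac1{\sqrt k}\sum_l\big(X_lX_l'-\mathbb EX_lX_l'\big),\qquad X_l=\frac{\langle g_l,u_l\rangle}{\sqrt{4d}},\qquad X_l'=\frac{\langle v,u_l\rangle}{\sqrt{2a(v)}}.$$

By Lemma 2, $X_l$ and $X_l'$ are jointly Gaussian with variances at most 1. Their product is thus distributed as $\alpha_1W_1^2+\alpha_2W_2^2$, where $W_1,W_2$ are independent standard normal variables and $|\alpha_1|+|\alpha_2|\le1$.

For $|s|\le\frac14$ we have $\mathbb Ee^{s(W_1^2-1)}\le e^{2s^2}$. It follows that $\mathbb EZ(v)^2\le2$ and $\Pr(|Z(v)|>h)\le3e^{-h/4}$. By Cauchy–Schwarz,

$$\mathbb E\big[|Z(v)|\,\mathbf 1\{|Z(v)|>\sqrt N\}\big]\le\sqrt6\,e^{-\sqrt N/8}.\tag{5}$$

Write $w=w_{x_n}$. Strong convexity and the condition on $\rho_t$ give $\|x_1^n-x_n\|\le1/d$. By (3), $w\le w_{x_1^n}+1\le2a$. Hence

$$|\varepsilon(v)|\le4\sqrt{\frac d{k\,w(v)}}\;|Z(v)|.\tag{6}$$

*Bounding each direction.* The expression maximized in (4) is at most the $\nu$-integral of

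$$\frac{|\varepsilon(v)|}d|h|-\lambda V_\phi(s+h,s),\qquad s=d\langle v,x_n\rangle,\quad h=d\langle v,x-x_n\rangle.$$

If $|Z(v)|\le\sqrt N$, then (6) and the choice of $\lambda$ allow us to apply Lemma 3. The integrand is then at most $24Z(v)^2\sqrt{w(v)}/(\lambda dk)$. Otherwise we use $|h|\le2d$, which bounds it by $8\sqrt{d/k}\,|Z(v)|$.

Neither bound depends on $x$. Using $\int\sqrt w\,d\nu\le\sqrt2\,d$ and (5), we obtain

$$\mathbb ES_n(\bar g_n+\varepsilon_n)\le\frac\eta2+\frac{68}{\lambda k}+20d\sqrt{\frac dk}\,e^{-\sqrt N/8}.$$

Finally, apply Lemma 1 with $\sup\Psi\le\Lambda/\eta+2d\lambda$, and note that $2d\lambda/N+68/(\lambda k)\le51\sqrt{d/(kN)}$. ∎

## V. Lower Bounds

### A. Main Results

Let $\Lambda^\star$ be the infimum of the values $\Lambda$ for which Assumption 3 can be met on $\mathcal K=\mathbb B$. It depends only on the norm, and $\Lambda^\star\ge\frac12$. For a given norm and network, define

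$$\mathcal M_T=\sup_{\mathcal K,r}\ \inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \max_j\ \mathbb E\,\overline{\mathrm{Reg}}_j(T).$$

The suprema are subject to Assumption 2. The algorithms use two-point feedback. They may know the network, share randomness and send messages of any size.

We consider *periodic networks*: the edges of a connected undirected graph of diameter $\Delta$ are active in the rounds divisible by $B$. We set $\tau=B\Delta$, or $\tau=1$ if $m=1$. These networks belong to the model of [1]. The case $B=1$ covers every fixed connected graph, and a path gives $\tau=(m-1)B$.

**Theorem 3.** *For every norm there is an integer $n_0$ such that, on every periodic network and for all $T\ge\max\{n_0\tau,d/m\}$,*

$$\mathcal M_T\ge c\,m\sqrt{\frac{\Lambda^\star\tau+d/m}T}.$$

*The lower bound $cm\sqrt{\Lambda^\star\tau/T}$ holds even under full-information feedback.*

Combining this with Corollaries 1 and 2, for $\rho_t=0$ and $\Lambda=2\Lambda^\star$, gives the following.

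**Corollary 3.** *Suppose that the norm embeds in $L_1$, or that $d\le m\tau$. Then, on every periodic network and for all sufficiently large $T$,*

$$\mathcal M_T=\Theta\left(m\sqrt{\frac{\Lambda^\star\tau+d/m}T}\right)$$

*with absolute constants.*

**Remark 6.** When $d\le m\tau$, two function values therefore give the same minimax order as full information, in every norm. For $L_1$-embeddable norms, this is true exactly when $d=O(m\tau\Lambda^\star)$.

### B. Proof of Theorem 3

The proof combines a delay construction as in [2] with Assouad's method as in [6].

A *dyadic martingale* is a finite sum $Y=\sum_ss_sh_s$, where the $s_s$ are independent uniform signs and each vector $h_s$ is a function of the earlier signs. Let $\mathcal R_n$ be the maximum of $\mathbb E\|Y\|_*$ over such sums with $n$ terms and $\|h_s\|_*\le1$.

**Lemma 4.** $\liminf_{n\to\infty}\mathcal R_n/\sqrt n\ge\sqrt{\Lambda^\star}/5$.

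*Proof.* See Appendix B. ∎

For $0<\beta\le\frac12$ and $\theta\in\{\pm\beta\}^{d'}$, let $P_\theta$ have density

$$\prod_s\tfrac{15}{16}(1-z_s^2)^2(1+\theta_sz_s)$$

on $[-1,1]^{d'}$. Its mean is $\theta/7$. Let $\theta^{(s)}$ be $\theta$ with coordinate $s$ negated.

**Lemma 5.** *For every orthogonal projection $\Pi$, the Kullback–Leibler divergence between the laws of $\Pi z$ under $P_\theta$ and $P_{\theta^{(s)}}$ is at most $C\beta^2\Pi_{ss}$.*

*Proof.* See Appendix C. ∎

It suffices to prove the two terms of Theorem 3 separately. In both cases $r=0$. The losses are drawn independently of the algorithm, so averaging yields a fixed sequence with at least the stated regret.

*The network term.* Every node is at distance at least $\lceil\Delta/2\rceil$ from one of the two ends of a diameter. Hence one end $j$ is that far from a set $\mathcal U$ of at least $m/2$ nodes. Cut time into intervals of $L=B\lceil\Delta/2\rceil$ rounds, so that $\tau/2\le L\le\tau$. No decision of $j$ in an interval can depend on the losses of $\mathcal U$ in that interval. For $m=1$, take $\mathcal U=\{j\}$ and $L=1$.

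Let $\mathcal K=\mathbb B$ and $n=\lfloor T/L\rfloor$, and take a martingale attaining $\mathcal R_n$. In interval $s\le n$, give every node of $\mathcal U$ the linear loss whose gradient is the $s$th increment. All other losses are zero.

The decisions of $j$ have expected loss zero, while the best fixed decision has total loss $-|\mathcal U|L\|Y\|_*$. By Lemma 4, for $n\ge n_0$,

$$\mathbb E\,\overline{\mathrm{Reg}}_j(T)\ge\frac{mL}{2T}\mathcal R_n\ge cm\sqrt{\frac{\Lambda^\star\tau}T}.$$

*The dimension term.* We use Milman's quotient-of-subspace theorem [19]. It states that there is an absolute constant $c_0>0$ with the following property. Every $d$-dimensional normed space has a subspace $E$ and a linear map $Q_0:E\to\mathbb R^{d'}$, with $d/2\le d'\le d$, such that

$$c_0\mathbb B_2\subseteq Q_0(\mathbb B\cap E)\subseteq\mathbb B_2.$$

Put $Q=Q_0/\sqrt{d'}$ and

$$\mathcal K=\{x\in\mathbb B\cap E:\ \|Qx\|_\infty\le c_0/d'\}.$$

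Then $\|Qx\|_1\le\|x\|$ on $E$, and $Q\mathcal K=[-c_0/d',c_0/d']^{d'}$. Only these two properties are used. For $\ell_p$ they also hold with $E=\mathbb R^d$, $Q=d^{1/p-1}I$ and $c_0=1$, in which case $\mathcal K$ is a full-dimensional cube.

Draw $\theta$ uniformly. Let $\ell_{i,t}(x)=\langle z_{i,t},Qx\rangle$ with independent $z_{i,t}\sim P_\theta$. These losses are 1-Lipschitz.

The two values seen by a node are determined by $\Pi z_{i,t}$, where $\Pi$ is an orthogonal projection of rank at most 2 that depends only on the past and the algorithm's randomness. Let $\mathbb P_\theta$ be the joint law of that randomness and all $mT$ projected vectors. Since $\operatorname{tr}\Pi\le2$, the chain rule and Lemma 5 give

$$\sum_s\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(s)}})\le2C\beta^2mT.$$

Choose $\beta=c\sqrt{d'/(mT)}$ with $c$ small. Then $\beta\le\frac12$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{(s)}})$ over $s$ is at most $\frac12$.

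Compare the algorithm with a point $x_\theta\in\mathcal K$ satisfying $Qx_\theta=-(c_0/d')\operatorname{sign}\theta$. Given $\theta$, the decision $x_{j,t}$ is independent of $z_{i,t}$. Pairing $\theta$ with $\theta^{(s)}$ in coordinate $s$, we get

$$\mathbb E[\ell_{i,t}(x_{j,t})-\ell_{i,t}(x_\theta)]\ge\frac{c_0\beta}{7d'}\sum_s\big(1-\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{(s)}})\big)\ge\frac{c_0\beta}{14}.$$

Summing over $i$ and averaging over $t$ gives $\mathcal M_T\ge cm\sqrt{d/(mT)}$. ∎

## VI. Conclusion

In distributed online composite optimization, the costs of communication and of two-point feedback add, and the second is shared among the nodes. We determined the resulting minimax regret up to absolute constants for all $L_1$-embeddable norms, and for all norms when $d\le m\tau$. In the remaining cases our bounds differ by at most a factor $O(\sqrt{\Lambda^\star})$. We have not addressed adaptive adversaries, noisy function values, or the cost of computing the probes for a general norm.

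## Appendix A: Proof of Lemma 1

Fix a thread and a deterministic $x\in\mathcal K$. Let $\bar\ell_n$ be the average of the $m\tau$ losses in its $n$th block, and let $\delta_n=\sqrt{2\eta\rho_t}$ for $t$ in that block. Strong convexity gives $\|x_i^n-x_n\|\le\delta_n$ for every $i$.

*Finite differences.* Condition on everything that determines the $l$th query except $z_l$, and write $\ell=\ell_{i_l,t_l}$. By convexity, almost surely,

$$0\le D_l-\langle g_l,u_l\rangle\le\langle\nabla\ell(y_l+\gamma_lu_l),u_l\rangle-\langle\nabla\ell(y_l),u_l\rangle.$$

The two query points are uniform on cubes of side $2\xi\underline R$. Their laws are within total variation distance $\gamma_l\|u_l\|_1/(2\xi\underline R)$. Since $|\langle\nabla\ell,u_l\rangle|\le\|u_l\|$, the right side has mean at most $\gamma_l\|u_l\|_1\|u_l\|/(\xi\underline R)$. By the choice of $\gamma_l$,

$$\hat g_n=\bar g_n+\varepsilon_n+e_n,\qquad\mathbb E\|e_n\|_*\le\xi.\tag{7}$$

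*Linearization.* We have $\|x_n-y_l\|\le\delta_n+2\xi$. Convexity and Lipschitz continuity give

$$\ell_{i_l,t_l}(x_n)-\ell_{i_l,t_l}(x)\le\langle g_l,x_n-x\rangle+2\delta_n+4\xi.$$

Each selected pair is uniform on the block and independent of $x_n$. Average over $l$, use (7), and replace $x_n$ by $x_j^n$ on the left at a cost of $(1+G_r)\delta_n$. This yields

$$\mathbb E\big[(\bar\ell_n+r)(x_j^n)-(\bar\ell_n+r)(x)\big]\le\mathbb E\big[\langle\hat g_n,x_n-x\rangle+r(x_n)-r(x)\big]+(3+G_r)\delta_n+6\xi.\tag{8}$$

*Telescoping.* Let $\mu_0=\min_{\mathcal K}\Psi\ge0$ and $\mu_n=\min_{\mathcal K}(F_n+\langle\hat g_n,\cdot\rangle)$. Then $F_n(x_n)\ge\mu_{n-1}+r(x_n)$, and

$$\mu_n=F_n(x_n)+\langle\hat g_n,x_n\rangle-S_n(\hat g_n).$$

Sum over $n$ and use $\mu_N\le\sum_n\langle\hat g_n,x\rangle+Nr(x)+\Psi(x)$ to obtain

$$\sum_n\big[\langle\hat g_n,x_n-x\rangle+r(x_n)-r(x)\big]\le\Psi(x)+\sum_nS_n(\hat g_n).\tag{9}$$

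The function $S_n$ is 2-Lipschitz, so (7) gives $\mathbb ES_n(\hat g_n)\le\bar S+2\xi$. Combine (8) and (9) at $x=x^\star$, sum over the three threads, and multiply by $m\tau/T=m/(3N)$. ∎

## Appendix B: Proof of Lemma 4

The argument is a version of Pisier's renorming construction [20]. See [21] for its use in online learning.

Let $b=\liminf_n\mathcal R_n/\sqrt n$. Write a dyadic martingale as $Y=\sum_s\sigma_sh_s$, with signs $\sigma_s$, and put $[Y]=(\sum_s\|h_s\|_*^2)^{1/2}$.

*Step 1.* Suppose that $Y$ has $L$ terms and $[Y]\le1$ always. For large $n$, let $n_s$ be the least odd integer with $n_s\ge(n-2L)\|h_s\|_*^2$. Replace term $s$ by $n_s$ independent steps $\pm h_s/\|h_s\|_*$, with $0/0=0$. Use their majority sign as $\sigma_s$.

The new martingale has at most $n$ steps, each of norm at most 1. A sum of $n_s$ signs has expected absolute value asymptotic to $\sqrt{2n_s/\pi}$. Hence the conditional mean of the new martingale given the majority signs, divided by $\sqrt n$, tends to $\sqrt{2/\pi}\,Y$. Jensen's inequality gives $\mathbb E\|Y\|_*\le\sqrt{\pi/2}\,b$.

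*Step 2.* For general $Y$, put $A^2=\mathbb E[Y]^2$. Assign term $s$ to class 0 if $(\sum_{s'\le s}\|h_{s'}\|_*^2)^{1/2}\le A$. Assign it to class $q\ge1$ if this quantity lies in $(2^{q-1}A,2^qA]$. The class is known before $\sigma_s$ is drawn.

The terms of class $q$ form a dyadic martingale $Y_q$ with $[Y_q]\le2^qA$. For $q\ge1$, the threshold $2^{q-1}A$ is crossed with probability at most $4^{1-q}$. Applying Step 1 conditionally at the first crossing gives

$$\mathbb E\|Y\|_*\le\sqrt{\pi/2}\,bA\Big(1+\sum_{q\ge1}2^q4^{1-q}\Big)\le7bA.$$

*Step 3.* Define the convex function

$$\Phi(g)=\sup_Y\big\{\mathbb E\|g+Y\|_*-\tfrac12\mathbb E[Y]^2\big\}.$$

Step 2 gives $\|g\|_*\le\Phi(g)\le\|g\|_*+25b^2$. Prepending a step $\pm h$ gives $\Phi(g+h)+\Phi(g-h)\le2\Phi(g)+\|h\|_*^2$.

Taking conjugates, we find that $-25b^2\le\Phi^*\le0$ on $\mathbb B$ and

$$\Phi^*(x)+\Phi^*(y)\ge2\Phi^*\Big(\frac{x+y}2\Big)+\frac14\|x-y\|^2.$$

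Thus $\Phi^*+25b^2$ satisfies Assumption 3 on $\mathbb B$, and $\Lambda^\star\le25b^2$. ∎

## Appendix C: Proof of Lemma 5

Let $f$ be a smooth function of $\Pi z$, and put $q(y)=(1-y^2)/(6(1+\theta_sy))$. Both $q$ and $q'$ are bounded on $[-1,1]$ by absolute constants. Since $y(1-y^2)^2=-\frac16\frac{d}{dy}(1-y^2)^3$, integration by parts gives

$$\mathbb E_{\theta^{(s)}}f-\mathbb E_\theta f=-2\theta_s\,\mathbb E_\theta[q(z_s)\,\partial_sf].$$

Because $f$ depends only on $\Pi z$, we have $\partial_sf=\sum_l\Pi_{sl}\,\partial_lf$. The density vanishes on the boundary of the cube, so a second integration by parts gives

$$\mathbb E_\theta[q(z_s)\,\partial_sf]=-\mathbb E_\theta\Big[f\cdot\Big(q(z_s)\sum_l\Pi_{sl}J_l+\Pi_{ss}\,q'(z_s)\Big)\Big],$$

where

$$J_l=-\frac{4z_l}{1-z_l^2}+\frac{\theta_l}{1+\theta_lz_l}.$$

The scores $J_l$ are independent and centered. They satisfy $\mathbb E_\theta J_l^2\le C$, because the density contains the factor $(1-z_l^2)^2$. Since $\sum_l\Pi_{sl}^2=\Pi_{ss}\le1$, Cauchy–Schwarz yields

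$$|\mathbb E_{\theta^{(s)}}f-\mathbb E_\theta f|^2\le C\beta^2\Pi_{ss}\,\mathbb E_\theta f^2.$$

The likelihood ratio is bounded and smooth functions are dense in $L_2$. Hence the $\chi^2$ divergence between the two laws of $\Pi z$ is at most $C\beta^2\Pi_{ss}$. The same holds with $\theta$ and $\theta^{(s)}$ exchanged, and $\mathrm{KL}\le\chi^2$. ∎
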